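# Scale Maintenance in Educational Testing: Item Leakage, Minimax Drift, and Optimal Linking Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Testing programs calibrate new items against old ones, and old items leak. An unnoticed leak is therefore passed on to later items, and the score scale drifts. We determine how small this drift can be made. In a normal model, $T$ forms of at most $n$ items are drawn from a replenished pool of at most $K$ items, and each exposure changes an item with probability at most $\rho$. Item parameters, population means and post-change behavior are all unknown. Under size conditions on the forms and the pool, the minimax drift over all adaptive rules for assembly, retirement and linking is of order

$$
\frac1{\sqrt n}+\rho+\left\{\frac{\rho^{1/2}}{K^{1/4}}+\frac{\rho}{\log(e+K\rho^2)}\right\}\log T .
$$

A fixed tree-shaped schedule with median linking attains this rate without any change detection. In contrast, if forms are sampled at random from the pool, the worst-case drift is at least linear in $T$ up to logarithms, whatever detection rule is used. We also find the minimax drift when every change is announced as it occurs. It still grows like $\log T$, with coefficient $(\rho/K)^{1/2}$.

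## 1 Introduction

A score on a standardized test should have the same meaning in every year. Over those years the examinee population changes, items become known to examinees, and the whole item pool is replaced many times. A rise in the proportion of correct answers may reflect abler examinees or leaked items, and the testing program has to tell the two apart.

Chen, Lee and Li (2022) formulate item quality control as a multi-stream change point problem. Each item changes after a geometric number of exposures, and items are flagged so as to control a compound risk for the pool. To remove the confounding from the population, they estimate its mean from items known to be unchanged, and they treat all item parameters as known. In an ongoing program, however, the parameters of a new item are obtained by giving it together with older items. If some of those have leaked, the new item inherits an error, which remains after the leaked items are retired.

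This paper asks how well the scale can be maintained when nothing is calibrated in advance. We keep the exposure-driven change points and the finite pool of Chen, Lee and Li (2022), and we optimize over all the decisions that the program makes. There are three findings.

1. The minimax drift has the order displayed in the abstract. The lower bound covers all adaptive and randomized procedures, and an explicit non-adaptive design attains it (Theorems 1 and 2).
2. Random assembly of forms, as used in the simulations of Chen, Lee and Li (2022), leads to nearly linear worst-case drift. No detection rule and no rate of item replacement can prevent this (Theorem 3).
3. Perfect knowledge of the change points improves the dependence on the pool size, but the drift still grows logarithmically (Theorem 4).

The closest earlier work is on accumulated equating error. Haberman (2010) uses information inequalities and two-way layouts to bound from below the sampling error in linking many forms. Guo (2010) and Battauz (2013) study chains and more complex linkage plans, and Guo et al. (2011) examine multiple linking as a remedy for random scale drift. Jewsbury et al. (2026) use robust linking for evolving item banks. In panel surveys, Okubo (2026) studies the related confounding between repeated exposure and time effects. To our knowledge, no minimax rate has been obtained when the links are corrupted by their own use and the design may react to the data. The theory of compound change detection (Chen and Li, 2023; Lu, Chen and Li, 2022; Dandapanthula and Ramdas, 2025) concerns errors in flagging streams, and does not address errors inherited by replacement streams.

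Several of our tools come from elsewhere. Hiding a location shift inside contamination goes back to Huber (1964). Carpentier et al. (2021) use Chebyshev polynomials and moment matching for one-sided Gaussian contamination. Unit flows and logarithmic test functions are standard for electrical networks (Lyons and Peres, 2016). Our schedule combines the wiring of de Bruijn (1946) with a tree over time, a device also used in continual counting (Dwork et al., 2010). The main new step is a bound on the information that a leaking item can carry under an adaptive schedule. This bound is of fourth order in the population change, and it produces the exponent $1/4$.

Section 2 gives the model. Section 3 presents the design and the minimax rate. Sections 4 and 5 treat random assembly and announced changes, and Section 6 discusses limitations. All proofs are in the appendix.

## 2 Scale Drift under a Change Point Model

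### 2.1 General Framework

Throughout, $T\ge3$, $K\ge n\ge 2$ and $0<\rho\le0.1$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

An unlimited supply of items $k=1,2,\dots$ is available. At administration $t=1,\dots,T$, the program holds a pool $S_t$ with $|S_t|\le K$ and gives a form $S_t^*\subset S_t$ with $|S_t^*|\le n$. An item that leaves the pool does not return. For $k\in S_t^*$ we observe

$$
X_{kt}=m_t+b_k+\mu_{kt}+\sigma\varepsilon_{kt}. \tag{1}
$$

The population means $m_t$ and the easiness parameters $b_k$ are unknown real numbers, and the $\varepsilon_{kt}$ are independent standard normal variables. Model (1) idealizes the Rasch model with normal abilities. There the expected percent correct is a known increasing function of $m_t+b_k$, and inverting this function gives an approximately normal statistic. Pretesting an item counts as an exposure.

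Item $k$ is pre-change during its first $\gamma_k$ exposures, and then $\mu_{kt}=0$. The $\gamma_k$ are independent of one another and of the noise, with

$$
P(\gamma_k>j)=(1-\rho_k)^j,\qquad j=0,1,\dots,\qquad \rho_k\le\rho .
$$

We consider two classes of post-change behavior.

- In the class $\mathcal P$, the post-change shifts are arbitrary. They may be random and may depend on the history and on the current noise.
- In the subclass $\mathcal P_+$, leaks only make items easier. Here $\mu_{kt}\ge0$ is a function of the item's exposure times up to $t$ and of an item-level random seed that includes $\gamma_k$. The seeds are independent of one another and of the noise.

The class $\mathcal P_+$ corresponds to the normal mean-shift model of Chen, Lee and Li (2022), with unknown shifts. The shifts may be small and may vary over time, as the share of examinees with preknowledge does.

### 2.2 Minimax Drift

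A *procedure* $\delta$ chooses the pools and forms, possibly at random and in light of all earlier data. After administration $t$ it reports an estimate $\hat d_t$ of

$$
d_t=m_t-m_1 .
$$

The error $\hat d_t-d_t$ shifts every score from administration $t$ when it is placed on the original scale. The *drift* of $\delta$ over a class $\mathcal Q$, in units of $\sigma$, is

$$
D(\delta,\mathcal Q)=\inf\Big\{x:\ \sup_{P\in\mathcal Q}\ \max_{t\le T}\ P\big(|\hat d_t-d_t|>\sigma x\big)\le \tfrac14\Big\}.
$$

The minimax drift is $D^*(\mathcal Q)=\inf_\delta D(\delta,\mathcal Q)$. We use a quantile because, with positive probability, every item changes after its first exposure. Any rule for detecting and retiring items can be part of a procedure.

## 3 Optimal Linking Design

### 3.1 Proposed Procedure

Divide time into *runs* of $L$ consecutive administrations. A *bundle* joining two runs is a set of new items that appears on every form of those two runs and is then retired. Between the two runs it rests in the pool. Different bundles are disjoint. Write $\bar X_k(v)$ for the average of $X_{kt}$ over run $v$.

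---

**Algorithm 1** (Tree linking).

**Input:** $n$, $K$, $T$, a run length $L\ge1$ and a branching number $B\ge2$.

1. Let $h=\lceil\log T/\log B\rceil$. Let $w_0$ and $w$ be the largest odd integers not exceeding $n/4$ and $\min(n,K/h)/(8B)$, respectively. Let $\ell$ be the largest power of two not exceeding $\max[1,\min\{h,K/(nh)\}]$.
2. Take a path of nodes with widths $1,2,4,\dots,\ell$. Make its last node the root of a complete $B$-ary tree of height $h$ whose nodes all have width $\ell$. List all nodes in depth-first order, parents first. Allot consecutive runs to them, each node receiving as many runs as its width. Label the runs within a node $0,1,\dots$.
3. Join runs $v$ and $v+1$ by a *short* bundle $I_v$ of $w_0$ items. In every node but the first, join the run labeled $x$ to the runs labeled $2x$ and $2x+1$ in the parent, modulo the parent's width. Use two *long* bundles of $w$ items each for this. Follow the schedule until time $T$.
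4. For a long bundle $I$ from run $u$ to a later run $v$, let $Y_I=\operatorname{med}_{k\in I}\{\bar X_k(v)-\bar X_k(u)\}$. Set $A_1=0$, and let $A_v$ be the average of $A_u+Y_I$ over the two long bundles ending in $v$.

**Output:** For $t$ in run 1, $\hat d_t=\operatorname{med}_{k\in I_1}(X_{kt}-X_{k1})$. For $t$ in run $v\ge2$,

$$
\hat d_t=\operatorname*{med}_{k\in I_1}\{\bar X_k(1)-X_{k1}\}+A_{v-1}+\operatorname*{med}_{k\in I_{v-1}}\{X_{kt}-\bar X_k(v-1)\}.
$$

---

The tree keeps every run within $2h$ links of the first. The depth-first order keeps few bundles waiting at any time. The wiring in step 3 lets a comparison draw on more items than fit on one form.

**Proposition 1.** *Suppose that $w\ge1$ and $\eta:=(2L-1)\rho\le0.1$. Then Algorithm 1 satisfies $|S_t^*|\le n$ and $|S_t|\le K$. For every $P\in\mathcal P$ and $t\le T$,*

$$
\frac{|\hat d_t-d_t|}{\sigma}\le C\left\{\frac1{\sqrt n}+\eta+\sqrt{\frac BL}\Big(\frac1{\sqrt n}+\frac h{\sqrt K}\Big)+\frac{\eta h}{\sqrt L}\right\} \tag{2}
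$$

*with probability at least $7/8-(4h^2+2)(7\eta)^{w/3}$.*

For $B=2$, the terms of (2) that grow with $T$ are a sampling error $h/\sqrt{KL}$ and a leakage bias of order $h\rho\sqrt L$. Longer runs reduce the first and increase the second. They balance when $L$ is about $1/(\rho\sqrt K)$. The design thus retires an item long before its expected change, which takes at least $1/\rho$ exposures.

### 3.2 Minimax Optimality

Let $\kappa=K\rho^2$ and

$$
r=\frac1{\sqrt n}+\rho+\left\{\frac{\rho^{1/2}}{K^{1/4}}+\frac{\rho}{\log(e+\kappa)}\right\}\log T .
$$

**Theorem 1.** *There is an absolute constant $n_0$ with the following property. Suppose that $n\ge n_0$ and that either*

*(a) $\kappa\le1$ and $K\ge n_0\log T$, or*

*(b) $\kappa>1$, $n\ge\log^2T$ and $K\le n\log^2T$.*

*Then Algorithm 1 with $L=\max\{1,\lfloor\kappa^{-1/2}\rfloor\}$ and $B=\lceil(e+\kappa)^{1/4}\rceil$ has drift at most $Cr$ over $\mathcal P$.*

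The matching lower bound needs none of these conditions.

**Theorem 2.** *For all $n$, $K$, $\rho$ and $T$,*

$$
D^*(\mathcal P)\ge cr
\qquad\text{and}\qquad
D^*(\mathcal P_+)\ge c\left(\frac1{\sqrt n}+\frac{\rho^{1/2}}{K^{1/4}}\log T\right).
$$

Hence $D^*(\mathcal P)$ is of order $r$ under (a) or (b). Under (a), both classes have minimax drift of order

$$
n^{-1/2}+\rho^{1/2}K^{-1/4}\log T ,
$$

so nonnegative mean shifts are as harmful as arbitrary corruption. In this range the pool must grow sixteenfold to halve the second term. Once $K$ exceeds $\rho^{-2}$, further growth helps only logarithmically over $\mathcal P$.

**Remark 1** (Relation to compound risk). Under the tuning of Theorem 1, each item in the pool has changed with probability at most $\eta\le\max(\rho,2K^{-1/2})$. The expected proportion of changed items in the pool obeys the same bound. This guarantee is unconditional, whereas Chen, Lee and Li (2022) control a conditional expectation under a model with known item parameters.

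## 4 When Forms Are Sampled at Random

Call a procedure *$\lambda$-regular* if, given any history and the pool $S_t$, each item of $S_t$ appears on form $t$ with probability at least $\lambda$. Drawing $n$ items at random from the pool is $(n/K)$-regular. Retirement, replenishment and estimation remain unrestricted.

**Theorem 3.** *Every $\lambda$-regular procedure $\delta$ satisfies*

$$
D(\delta,\mathcal P_+)\ge c\,\frac{\lambda\rho^{3/2}\,T}{\log^{5/2}(nT)} .
$$

For example, fix $\rho$, take $n=\lceil\log^2T\rceil$ and $K=10n$, and let $T$ grow. The minimax drift over $\mathcal P$ is of order $\log T/\log\log T$. Under random assembly, the drift is at least of order $T/\log^{5/2}T$, even over the smaller class $\mathcal P_+$.

**Remark 2** (Comparison with monitoring methods). Theorem 3 applies to any detection method combined with random assembly. This includes CUSUM charts (Veerkamp and Glas, 2000) and compound detection rules run with estimated item parameters. It is consistent with their guarantees, which take the pre-change distributions as given. To avoid the bound, a program has to let some calibrated items rest unused for long periods.

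## 5 When Change Points Are Announced

To measure the most that detection could contribute, suppose that the program is told of each change immediately after the item's $\gamma_k$th exposure. Let $D^\circ$ be the minimax drift over $\mathcal P$ with this extra information.

**Theorem 4.** *There is an absolute constant $n_0$ such that, if $n\ge\max(n_0,\log^2T)$,*

$$
c\left(\frac1{\sqrt n}+\sqrt{\frac\rho K}\,\log T\right)\le D^\circ\le C\left(\frac1{\sqrt n}+\sqrt{\frac\rho K}\,\log T\right).
$$

*The lower bound holds for all $n$.*

The factor $\log T$ is therefore caused by the finite pool and the finite lives of its items. When $\kappa\le1$, the cost of not observing the changes is a further factor $K^{1/4}$ in its coefficient.

## 6 Concluding Remarks

We have determined the order of the smallest scale drift that a program with leaking items can guarantee. Its growth in time is decided by the schedule on which items are reused. A tree schedule gives logarithmic drift with no detection, while random assembly gives at least nearly linear drift with any detection.

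The results have limits. They concern the normal model (1) with independent change points, and do not cover finite-sample item response models or the leakage of whole forms. The design uses $T$ and the bound $\rho$, and its guarantee holds for each administration separately. The constants, including $n_0$, are not optimized, and we report no simulations. In particular, we have not determined the horizon at which the tree design overtakes random assembly in practice.

Two rate questions remain. The exact rate over $\mathcal P_+$ for large $\kappa$ is open. So is the exact rate over $\mathcal P$ outside conditions (a) and (b), for example when the pool is very large relative to the form.

# Appendix

## A Proof of Theoretical Results

We take $\sigma=1$ throughout.

### A.1 Proof of Proposition 1

We need to bound the bias and the variance of a contaminated median separately.

**Lemma 1.** *Let $w$ be odd and let $G_1,\dots,G_w$ be independent standard normal variables. Independently of them, put each index in a set $O$ independently, with probability at most $\eta\le0.1$. Then $P(|O|>w/3)\le(7\eta)^{w/3}$. There are functions $M^+,M^-$ of $(G,O)$ with*

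$$
0\le EM^\pm\le6\eta,\qquad E(M^\pm)^2\le28/w+36\eta^2,
$$

*such that, when $|O|\le w/3$, every sequence agreeing with $G$ outside $O$ has its median in $[-M^-,M^+]$.*

*Proof.* Write $o=|O|$. With $z=1/(2\eta)$, Markov's inequality gives

$$
P(o>w/3)\le(1+\eta z)^wz^{-w/3}=(27\eta/4)^{w/3}.
$$

Set $M^\pm=0$ if $o>w/3$. Otherwise let $a=(w+1)/2$, and let $M^+$ and $-M^-$ be the $a$th smallest and the $a$th largest of the $G_i$ with $i\notin O$. These bracket the median. Given $O$, the variables $M^+$ and $M^-$ have the same law.

The normal distribution function satisfies $\Phi(x)\{1-\Phi(x)\}\le e^{-x^2/2}/4\le\phi(x)$. Hence $G_i=\chi(W_i)$, where the $W_i$ are standard logistic and $\chi$ is odd, increasing and 1-Lipschitz. Given $O$, the logistic order statistic corresponding to $M^+$ is the logit of a $\mathrm{Beta}(a,a-o)$ variable. Since $a-o\ge w/6$, its mean and variance are

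$$
\sum_{i=a-o}^{a-1}\frac1i\le\frac{6o}w,
\qquad
\sum_{i\ge a}\frac1{i^2}+\sum_{i\ge a-o}\frac1{i^2}\le\frac{24}w .
$$

By symmetry, $E(M^+\mid O)$ is half the expected length of $[-M^-,M^+]$. The map $\chi$ increases neither lengths nor variances. Thus $0\le E(M^+\mid O)\le6o/w$ and $\operatorname{Var}(M^+\mid O)\le24/w$. Now use $Eo\le w\eta$ and $Eo^2\le w\eta+w^2\eta^2$. ∎

*Feasibility.* A run meets at most two short bundles and at most $2+2B\le3B$ long bundles. So a form has at most $n/2+3n/8\le n$ items.

In depth-first order, the descendants of a node directly follow it. A long bundle can therefore be in the pool during a node only if it starts at that node or at one of its ancestors. There are at most $4\ell+2Bh\ell\le4Bh\ell$ such bundles. Step 1 gives

$$
c\,\min(nh,K/h)/B\le\ell w\le K/(8Bh). \tag{3}
$$

The long bundles thus occupy at most $K/2$ places. The short ones occupy at most $n/2\le K/2$.

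*The weights of the bundles.* Let $t$ lie in run $v\ge2$. Start at run $v-1$ and walk back to run 1, each time choosing one of the two incoming long bundles by a fair coin. Let $f_I$ be the probability that the walk uses $I$. Write $\bar m(u)$ for the average population mean in run $u$. By step 4, the error of $A_{v-1}$ as an estimate of $\bar m(v-1)-\bar m(1)$ is the sum of the errors of the $Y_I$ with weights $f_I$.

The walk takes at most $h+\log_2\ell\le2h$ steps, so $\sum_If_I\le2h$. At most $4h\ell\le4h^2$ weights are nonzero.

Let $x$ be the starting label, and let $\ell_j$ be the width of the node reached after $j$ steps. Each width divides the preceding one. The label after $j$ steps is therefore $2^jx$ plus a uniform element of $\{0,\dots,2^j-1\}$, modulo $\ell_j$. The next bundle is then uniform over $2\min(2^j,\ell_j)$ bundles, and

$$
\sum_If_I^2\le\frac12\sum_j\big(2^{-j}+\ell_j^{-1}\big)\le\frac12\Big(3+\frac h\ell\Big)\le\frac{2h}\ell .
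$$

*The error.* In each bundle let $O$ be the set of items with $\gamma_k<2L$. Each item belongs to $O$ with probability at most $\eta$. Outside an event of probability $(4h^2+2)(7\eta)^{w/3}$, the set $O$ makes up at most one third of every bundle used in $\hat d_t$.

In a long bundle, the contrasts of the items outside $O$ are independent normal variables with the correct mean and variance $2/L$. By Lemma 1, the error of $A_{v-1}$ then lies between $-\sqrt{2/L}\sum f_IM_I^-$ and $\sqrt{2/L}\sum f_IM_I^+$. The pairs $(M_I^+,M_I^-)$ are independent across bundles, whatever the post-change values are. Using (3),

$$
\Big\|\sum_If_IM_I^\pm\Big\|_2\le C\Big\{\eta h+\sqrt{\frac h{\ell w}}\Big\}\le C\Big\{\eta h+\sqrt B\Big(\frac1{\sqrt n}+\frac h{\sqrt K}\Big)\Big\}.
$$

The contrasts in the short-bundle medians have variance at most 2. Lemma 1 brackets the errors of these medians by variables with $L^2$ norm at most $C(n^{-1/2}+\eta)$. This also covers $t$ in run 1. Markov's inequality gives (2), at a further cost of $1/8$ in probability. ∎

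### A.2 Proof of Theorem 1

In both cases $h\le3\log T$.

Under (a), $B=2$ and $\kappa^{-1/2}/2\le L\le\kappa^{-1/2}$, so $\eta\le2/\sqrt K$. For $n_0$ large we have $\eta\le0.1$, $h\le K$ and $w\ge15$. Then

$$
(4h^2+2)(7\eta)^{w/3}\le6K^2(14/\sqrt K)^5\le1/8 .
$$

The right side of (2) is at most $C(n^{-1/2}+\rho^{1/2}K^{-1/4}\log T)$.

Under (b), $L=1$ and $\eta=\rho$. We have $n\ge\sqrt K$, $h\le3\sqrt K$ and $B\le CK^{1/4}$, so $w\ge cK^{1/4}$. For $n_0$ large,

$$
(4h^2+2)(7\eta)^{w/3}\le38K\,(0.7)^{cK^{1/4}}\le1/8 .
$$

Both $n^{-1/2}$ and $h/\sqrt K$ are at most $3\log T/\sqrt K$. Moreover,

$$
\sqrt{B/K}\le C\rho\kappa^{-3/8}\le \frac{C\rho}{\log(e+\kappa)},\qquad h\le1+\frac{4\log T}{\log(e+\kappa)} .
$$

So the right side of (2) is at most $Cr$. ∎

### A.3 A Reduction for the Lower Bounds

Fix a procedure. We compare *world 0*, in which $m_t=0$, with *world 1*, in which $m_t=g_t$ for a deterministic path $g$ with $g_1=0$. At most $nT$ items are used, and we number them in order of first use.

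*Innovations.* The Helmert transform of a sequence $x_1,x_2,\dots$ is

$$
\tilde x_j=\sqrt{\frac{j-1}j}\Big(x_j-\frac1{j-1}\sum_{i<j}x_i\Big),\qquad j\ge2 .
$$

It maps independent standard normal variables to independent standard normal variables, and

$$
\sum_{j=2}^N\tilde x_j^2=\frac1N\sum_{i<j\le N}(x_i-x_j)^2. \tag{4}
$$

Consider an item with exposure times $t_1<t_2<\cdots$. Its data are equivalent to its first observation and its *innovations* $Z_j$, the transform of $(X_{kt_j})_j$. The innovations do not involve $b_k$.

Let $a_j$ be the transform of $(g_{t_j})_j$. It is determined before $Z_j$ is observed, and $a_j\le0$ if $g$ is nonincreasing up to $t_j$. When all shifts vanish, $Z_j$ is $N(0,1)$ in world 0 and $N(a_j,1)$ in world 1. We call this the *default* behavior.

For $J=1,2,4,\dots$, *block $J$* of item $k$ consists of its exposures $J<j\le2J$ that occur by time $T$. Its *energy* is $V_{kJ}=\sum a_j^2$, summed over the block.

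*Triggers.* Give each item an independent Poisson process of rate $\rho$, and let $\gamma_k$ be its first point rounded up. This is geometric with parameter $1-e^{-\rho}\le\rho$.

We divide the exposures $j\ge2$ of an item into *groups*, where the group of exposure $j$ may depend on $t_1,\dots,t_j$. The groups receive fixed disjoint intervals, and the interval of a group lies in $(0,j-1]$ for every $j$ in it. A group is *triggered* if its interval contains a Poisson point. Triggers are independent, and all exposures in a triggered group are post-change.

Within $\mathcal P$, we may therefore prescribe the innovations of triggered groups and keep the default in all other groups, by solving successively for the shifts. Suppose the prescription only adds to $Z_j$ a number $y_j\ge0$ determined by the item's seed and $t_1,\dots,t_j$. The solution is then

$$
\mu_{kt_j}=\frac1{j-1}\sum_{i<j}\mu_{kt_i}+\sqrt{\frac j{j-1}}\;y_j\ge0, \tag{5}
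$$

and the world lies in $\mathcal P_+$.

*First observations.* Give the $b_k$ independent $N(0,\Gamma^2)$ priors, and draw each one at the item's first use. Replacing $b_k$ by $b_k-m_{t_1}-\varepsilon_{kt_1}$ for every item changes the law of the data by at most $nT(1+\max_t|m_t|)/\Gamma$ in total variation. Choose $\Gamma$ so that this is below $1/10$ for all the paths considered.

After the replacement, first observations are fresh $N(0,\Gamma^2)$ variables in both worlds, independent of the noise and the seeds. They act only as external randomization. Let $P_0$ and $P_1$ be the resulting laws.

**Lemma 2.** *If $P_0$ and $P_1$, restricted to the data up to time $u$, are within $1/4$ in total variation, then the drift over any class containing both worlds is at least $|g_u|/2$. This holds in particular if $\mathrm{KL}(P_0\|P_1)\le1/8$.*

*Proof.* Before the replacement, the two laws are at distance less than $1/2$. For $x<|g_u|/2$, the events $\{|\hat d_u|\le x\}$ and $\{|\hat d_u-g_u|\le x\}$ are disjoint. So in one world the error exceeds $x$ with probability greater than $1/4$. The same then holds for some fixed value of $(b_k)$. The last claim is Pinsker's inequality. ∎

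The procedure uses the same decision kernels in both worlds, and different groups use independent hidden variables. Hence $dP_1/dP_0$ is a product of one likelihood ratio $\Lambda$ for each group, even under an adaptive schedule. The divergence is the sum of the *costs* $E_0(-\log\Lambda)$.

For a group, write $U=\sum a_jZ_j$ and $V=\sum a_j^2$. Suppose it has the default behavior in world 0. We may then view each $Z_j$ as the endpoint of a Brownian path on $[0,1]$, with the paths revealed one after another. This makes $U$ the terminal value of a continuous martingale with quadratic variation $V$. Let $U^*$ be the maximum of its absolute value. We use the Burkholder–Davis–Gundy inequality in the form

$$
\|U^*\|_q\le C\sqrt q\,\|V^{1/2}\|_q,\qquad q\ge2 \tag{6}
$$

(Davis, 1976; Carlen and Krée, 1991; together with Doob's inequality).

### A.4 Proof of Theorem 2

For an integer $u\in(T/2,T]$ and $\beta>0$, define

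$$
g^u_t=\beta\{\log(1+|u-t|)-\log u\}.
$$

This path starts at 0 and decreases until time $u$, where $|g_u^u|=\beta\log u\ge(\beta/2)\log T$. Write $\operatorname{avg}_u$ for the average over these $u$. In each construction below, world 0 does not depend on $u$. We may therefore average over $u$ inside $E_0$.

**Lemma 3.** *For all times $s,t$, all $q\in\{1,2,3\}$ and all $y\ge0$,*

$$
\sum_u|g^u_t-g^u_s|^{2q}\le C\beta^{2q}|t-s|,\qquad
\sum_u\big(|g^u_t-g^u_s|-y\big)_+^2\le C\beta^2e^{-y/\beta}|t-s|. \tag{7}
$$

*For every realized schedule and the same $q$,*

$$
\operatorname{avg}_u\sum_{k,J}(V_{kJ}/J)^q\le CK\beta^{2q}. \tag{8}
$$

*Proof.* If $|g_t^u-g_s^u|>\beta x$, then $1+\min(|u-s|,|u-t|)<|t-s|/(e^x-1)$. At most $4|t-s|/(e^x-1)$ integers $u$ satisfy this. Integrating over $x$ gives (7). For the second bound, use $e^{x+x'}-1\ge e^{x'}(e^x-1)$.

Consider a nonempty block, and let $N\in(J,2J]$ be its last exposure. By (4) and Jensen's inequality,

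$$
(V_{kJ}/J)^q\le N^{-2}\sum_{i,j\le N}|g^u_{t_i}-g^u_{t_j}|^{2q}.
$$

By (7), the sum of the right side over $u$ is at most

$$
\frac{C\beta^{2q}}{N^2}\sum_{i<N}i(N-i)(t_{i+1}-t_i)\le\frac{C\beta^{2q}}J\sum_{i<N}i\,(t_{i+1}-t_i).
$$

A given $i$ occurs only for $J>i/2$, and the sum of $1/J$ over those powers of two is at most $4/i$. The total for an item is thus at most $C\beta^{2q}$ times its *span*, the time from its first use to its last. An item stays in the pool throughout its span, so the spans add up to at most $KT$. There are at least $T/2$ values of $u$, and (8) follows. ∎

**Step 1: the term $n^{-1/2}$.** Use the default behavior in both worlds and take $g_2=-1/(2\sqrt n)$. The divergence up to time 2 is at most $ng_2^2/4=1/16$. Lemma 2 gives $D^*(\mathcal P_+)\ge1/(4\sqrt n)$.

**Step 2: the term $\rho^{1/2}K^{-1/4}\log T$.** World 0 has the default behavior. For block $J$ in world 1, put

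$$
\theta=\rho J/4,\qquad \pi=1-e^{-\theta},\qquad \omega=(1-\pi)/\pi .
$$

Split the block into two groups. The first contains the exposures $j$ for which the block's energy up to and including $j$ is at most $\pi^2$. The second contains the rest. Their intervals are $(J/2,3J/4]$ and $(3J/4,J]$, so each is triggered with probability $\pi$.

To *compensate* a group means to give its innovations the means $\xi a_j$, where $\xi=-\omega$ if the group is triggered and $\xi=1$ otherwise. Then $E\xi=0$, $E\xi^2=\omega$ and $|\xi|\le1/\pi$. By Jensen's inequality,

$$
\Lambda=E_\xi\exp(\xi U-\xi^2V/2)\ge e^{-\omega V/2}. \tag{9}
$$

We always compensate the first group. There $V\le\pi^2$, so $\Lambda\ge e^{-1/2}$. Since $E_0\Lambda=1$,

$$
E_0(-\log\Lambda)\le E_0(1/\Lambda-1)=E_0\{(\Lambda-1)^2/\Lambda\}\le e^{1/2}\|\Lambda-1\|_2^2 .
$$

Let $G$ be an independent standard normal variable and put $H_q=E_G(U+\mathrm i\sqrt V G)^q$, where $\mathrm i^2=-1$. Expanding (9) gives

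$$
\Lambda-1=\sum_{q\ge2}E(\xi^q)H_q/q! .
$$

We have $|E\xi^q|\le\omega\pi^{2-q}$. By (6),

$$
\|H_q\|_2\le(C\sqrt q)^q(E_0V^q)^{1/2}\le(C\sqrt q)^q\pi^{q-2}(E_0V^2)^{1/2}.
$$

The series $\sum_q(C\sqrt q)^q/q!$ converges. So the first group costs at most $C\omega^2E_0V_{kJ}^2$.

We compensate the second group if $\omega<1$, and otherwise leave it at the default. By (9) or by direct calculation, its cost is at most $\min(1,\omega)E_0V/2$. This group is empty unless $V_{kJ}>\pi^2$, so its energy is at most $V_{kJ}^2/\pi^2$.

Now $\omega=1/(e^\theta-1)\le\min(1/\theta,2/\theta^2)$ and $\pi\ge\min(\theta,1)/2$. The whole block therefore costs at most $CE_0V_{kJ}^2/\theta^2$. By (8),

$$
\operatorname{avg}_u\mathrm{KL}(P_0\|P_1)\le CK\beta^4/\rho^2 .
$$

Take $\beta=c\rho^{1/2}K^{-1/4}$ with $c$ small. Then some $u$ has divergence at most $1/8$.

Up to time $u$, the added means $(\xi-1)a_j$ are nonnegative. By (5), world 1 agrees up to time $u$ with a member of $\mathcal P_+$. Lemma 2 and Step 1 prove the second assertion of the theorem.

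**Step 3: the term $\rho$.** Let each exposure $j$ be its own group, with interval $((j-2)/2,(j-1)/2]$. It is triggered with probability $\pi=1-e^{-\rho/2}\ge\rho/4$. Let $\phi_2$ be the $N(0,4)$ density. In world 0, draw a triggered innovation from $\phi_2$. The conditional density of $Z_j$ given the observed past is then

$$
f=(1-\pi)\phi+\pi\phi_2 .
$$

For $|a|\le1$ we have $|\phi(z-a)-\phi(z)|\le C|a|\phi_2(z)$ for all $z$. Hence there is an absolute $c_1>0$ such that $f\ge(1-\pi)\phi(\cdot-a)$ whenever $|a|\le2c_1\rho$.

In world 1, if $|a_j|\le2c_1\rho$, draw a triggered innovation from $\{f-(1-\pi)\phi(\cdot-a_j)\}/\pi$. Then $Z_j$ has density $f$ and costs nothing. Otherwise draw it from $\phi_2(\cdot-a_j)$. Then $Z_j$ has density $f(\cdot-a_j)$, and the conditional divergence is at most $a_j^2/2$ by convexity. The exposure therefore costs at most

$$
2E_0(|a_j|-c_1\rho)_+^2. \tag{10}
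$$

If $g_2=-2c_1\rho$, the two laws coincide up to time 2. Thus $D^*(\mathcal P)\ge c_1\rho$.

**Step 4: the term $\rho\log T/\log(e+\kappa)$.** Let $J_0$ be the power of two in $[e+\kappa,2(e+\kappa))$. Use the construction of Step 3, with the path $g^u$, for the exposures $2\le j\le J_0$. Their intervals lie in $(0,J_0/2]$.

The number $|a_j|$ is at most the average of $|g^u_{t_j}-g^u_{t_i}|$ over $i<j$. By convexity, (7), (10) and the bound on the spans, the total cost of these exposures, averaged over $u$, is at most

$$
CKJ_0\beta^2e^{-c_1\rho/\beta}. \tag{11}
$$

Each block $J\ge J_0$ is one group, with interval $(J/2,J]$. Put $\theta=\rho J/2$. In world 0 the block has the default behavior. We specify world 1 for the Brownian paths underlying its innovations. The procedure sees only their endpoints, so the divergence computed from the paths is an upper bound.

Let $\mathcal E=\exp(U-V/2)$, viewed as a process in continuous time. Let $\zeta$ be the first time it reaches $e^\theta$, and let $\mathcal E^\zeta$ be the process stopped there. Relative to world 0, an untriggered block has density process $\mathcal E$. Give a triggered block the density process

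$$
\frac{1-e^{-\theta}\mathcal E^\zeta}{1-e^{-\theta}} .
$$

This is a bounded nonnegative martingale starting at 1. It defines the law of each path in terms of the item's earlier paths and the current $a_j$, so it uses no knowledge of future forms. Mixing over the trigger gives

$$
\Lambda=e^{-\theta}\mathcal E+1-e^{-\theta}\mathcal E^\zeta=\mathcal E/\mathcal E^\zeta .
$$

The cost is half the expected energy accumulated after $\zeta$. That energy is zero unless $U^*\ge\theta$. By Hölder's inequality and (6), the cost is at most

$$
\theta^{-4}E_0\{V(U^*)^4\}\le C\theta^{-4}E_0V^3 .
$$

By (8), these blocks contribute at most $CK\beta^6/(\rho^4J_0)$ on average over $u$.

Take $\beta=c_2\rho/\log(e+\kappa)$. Adding (11), we obtain

$$
\operatorname{avg}_u\mathrm{KL}(P_0\|P_1)\le C\big\{c_2^2(e+\kappa)^{2-c_1/c_2}+c_2^6\big\}.
$$

This is at most $1/8$ for a small absolute $c_2$, and Lemma 2 applies. The four steps together give $D^*(\mathcal P)\ge cr$. ∎

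### A.5 Proof of Theorem 3

Let $p=\lceil5\log(nT)\rceil$ and

$$
g_t=-\beta(t-1),\qquad \beta=c_3\lambda\rho^{3/2}p^{-5/2}.
$$

Each block is one group, with interval $(J/2,J]$. Put $\theta=\rho J/2$. There are at most $nT^2$ blocks in all.

In world $i\in\{0,1\}$, each block draws an independent multiplier $\xi$ from a law $\nu_i$, and its innovations have means $\xi a_j$. We will choose $\nu_i$ on $(-\infty,i]$ with $\nu_i(\{i\})\ge e^{-\theta}$. We can then arrange that $\xi=i$ whenever the block is not triggered, which is the default behavior. The added means $(\xi-i)a_j$ are nonnegative, so both worlds lie in $\mathcal P_+$.

*The multipliers.* If $\theta>p$, let $\nu_0$ be the point mass at 0. Let $\nu_1$ put mass $e^{-\theta}$ at 1 and the rest at 0.

If $\theta\le p$, put $R=p^2/\theta\ge1$. Let $Q_p$ be the Chebyshev polynomial of degree $p$, and let $0=x_0>\dots>x_p=-R$ be the points with $Q_p(1+2x_l/R)=(-1)^l$. The Lagrange weights $\alpha_l=\prod_{l'\ne l}(1-x_{l'})/(x_l-x_{l'})$ satisfy

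$$
\sum_l\alpha_lx_l^q=1,\qquad q=0,\dots,p .
$$

The weight $\alpha_l$ has sign $(-1)^l$, and $\alpha_0>1$. Hence $\sum|\alpha_l|=Q_p(1+2/R)\le\cosh(2p/\sqrt R)$. Writing $\alpha^+$ and $\alpha^-$ for positive and negative parts,

$$
W:=\sum_l\alpha_l^+=1+\sum_l\alpha_l^-\le\cosh^2(p/\sqrt R)\le e^{p^2/R}=e^\theta .
$$

Let $\nu_0$ put mass $\alpha_l^+/W$ at $x_l$. Let $\nu_1$ put mass $\alpha_l^-/W$ at $x_l$ and mass $1/W$ at 1. These laws have the required atoms, are supported in $[-R,R]$, and share their first $p$ moments.

*Exposures cannot be postponed.* Put $\Delta_J=\lceil8(J+p)/\lambda\rceil$. Suppose that an exposure of block $J$ has $t_j-t_1>\Delta_J$. Then the item stayed in the pool for the $\Delta_J$ administrations after $t_1$ and was used fewer than $2J$ times in them. By $\lambda$-regularity and Chernoff's bound, this has probability at most

$$
P\{\mathrm{Bin}(\Delta_J,\lambda)\le2J\}\le e^{-p}.
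$$

Modify both laws by setting the innovation mean to 0 at such exposures. Each law moves by at most $nT^2e^{-p}$ in total variation. Omitting these exposures from $U$ and $V$, we now always have $V\le v_J:=J\beta^2\Delta_J^2$.

For $\theta\le p$ we have $J\le2p/\rho$, and so

$$
R^2v_J\le\frac{Cp^4\beta^2(J+p)^2}{\lambda^2\rho^2J}\le\frac{Cp^6\beta^2}{\lambda^2\rho^3}=Cc_3^2\,p\le e^{-3}p
$$

when $c_3$ is small.

*Comparing the modified laws.* Switch the blocks from $\nu_0$ to $\nu_1$ one at a time. A switch with $\theta>p$ moves the law of the data by at most $e^{-p}$.

For a switch with $\theta\le p$, take as reference the law in which this block has $\xi=0$ and the other blocks are unchanged. The laws before and after the switch have densities

$$
\Lambda_i=\int\exp(\xi U-\xi^2V/2)\,d\nu_i(\xi),\qquad i=0,1 .
$$

Their difference is the terminal value of a martingale. Append to $U$ a conditionally centered normal increment of variance $v_J-V$, and replace $V$ by $v_J$. This extends the martingale, so its second moment can only increase. The extended sum is exactly $N(0,v_J)$, because its conditional variances add up to a constant. Therefore

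$$
E(\Lambda_0-\Lambda_1)^2\le\sum_{q>p}\frac{v_J^q}{q!}\Big\{\int\xi^q\,d(\nu_0-\nu_1)\Big\}^2\le4\sum_{q>p}\Big(\frac{eR^2v_J}q\Big)^q\le e^{-2p}.
$$

This switch also moves the law by at most $e^{-p}$.

In total, $P_0$ and $P_1$ are within $3nT^2e^{-p}\le1/4$. Lemma 2 with $u=T$ gives drift at least $\beta(T-1)/2$. ∎

### A.6 Proof of Theorem 4

*Upper bound.* Use Algorithm 1 with $B=2$ and $L=\max\{1,\lfloor1/(20\rho)\rfloor\}$. Then $\eta\le0.1$ and $L\ge1/(40\rho)$. Replace each median by the mean over those items whose contrast involves only pre-change observations.

We have $h\le3\sqrt n$ and $w\ge c\sqrt n$. By Lemma 1, every relevant bundle retains at least two thirds of its items, outside an event of probability $38n(0.7)^{c\sqrt n}\le1/8$. Given the change points, all the errors are centered. The calculation in A.1 then gives (2) without the terms in $\eta$. The drift is therefore at most $C(n^{-1/2}+h/\sqrt{KL})$, as required.

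*Lower bound.* Take $\rho_k=\rho$, and set all post-change innovations to 0 in both worlds. The announcements have the same conditional law in both worlds, so only pre-change innovations contribute to the divergence. Step 1 of A.4 again gives the term $n^{-1/2}$.

Now use the path $g^u$. Suppose an item has $N$ pre-change exposures by time $T$. By (4) and (7),

$$
\sum_u\sum_{j=2}^Na_j^2\le C\beta^2\sum_{i<N}(N-i)(t_{i+1}-t_i)=C\beta^2\sum_{s\ge t_1}\#\{j\le N:t_j>s\}.
$$

An item contributes to the term with index $s$ only if it belongs to $S_s$. Given the history up to $s$, its expected number of further pre-change exposures is at most $1/\rho$, because the geometric law is memoryless. Summing over $s\le T$ and over the at most $K$ items of $S_s$ gives

$$
\operatorname{avg}_u\mathrm{KL}(P_0\|P_1)\le C\beta^2K/\rho .
$$

Take $\beta=c\sqrt{\rho/K}$ with $c$ small and apply Lemma 2. ∎
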